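# A Finite Covering Proof of the Existence of Solutions of Quasi-Equilibrium Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the existence theorem of Alleche and Rădulescu for quasi-equilibrium problems in real Banach spaces. On a nonempty closed convex set, the constraint mapping is assumed to be lower semicontinuous, to have nonempty closed convex values in a fixed compact subset, and to have a closed set of fixed points. When its first argument is a fixed point, the bifunction is assumed to be jointly upper semicontinuous, quasi-convex in the second variable and zero on the diagonal. The original proof uses the Michael selection theorem twice, the theory of locally selectionable mappings and the Schauder theorem. We use finite coverings by balls, a short induction based on the triangle inequality, and one application of the Fan–Browder form of the Knaster–Kuratowski–Mazurkiewicz lemma.

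**Keywords** Quasi-equilibrium problem · Set-valued mapping · Lower semicontinuity · Fixed point · Finite covering

**Mathematics Subject Classification** 47J20 · 47H10 · 49J35 · 49J53

## 1 Introduction

The equilibrium problem, which goes back to the minimax inequality of Fan [1], covers optimization problems, variational inequalities and noncooperative games, see [2]. When the constraint set moves with the unknown, it becomes the quasi-equilibrium problem, already studied by Mosco [3]. If the constraint mapping is lower semicontinuous and has a closed graph, solutions can be sought with the Kakutani theorem, see, for instance, [4].

In finite dimensions, Cubiotti [5,6] replaced the closedness of the graph by the closedness of the set of fixed points. Castellani and Giuli [7] carried this approach to separable Banach spaces. Alleche and Rădulescu then removed separability, for mappings with closed convex values in a compact set. Their result [8, Theorem 4.1] is the subject of this paper.

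The proof in [8] obtains local selections from the Michael theorem [9]. It then intersects and glues them by two further results from [10], and extends the selection so obtained to a lower semicontinuous mapping. A second application of the Michael theorem and the Schauder theorem finish the argument. The later treatments known to us also rest on selection theory. The finite dimensional results in [11,12] use a theorem of Michael, and [13] proves a modified version of one in order to treat values which need not be closed.

We show that the theorem of [8] needs no selection theorem and no infinite approximation process. Its only deep ingredient is the finite dimensional Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [14], which also underlies the inequality of Fan. Section 2 contains the background. In Sect. 3, we prove a lemma on finitely many sets and deduce a fixed point theorem. In Sect. 4, one further finite covering gives the theorem of [8], with no additional hypothesis.

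## 2 Notations and Preliminaries

Let $C$ be a nonempty subset of a real normed space $E$, $A:C\rightrightarrows C$ a set-valued mapping and $\Phi:C\times C\to\mathbb R$ a bifunction. We consider the *quasi-equilibrium problem*

$$
\text{find } x^*\in A(x^*) \text{ such that } \Phi(x^*,y)\ge 0\quad \forall y\in A(x^*). \tag{QEP}
$$

A real function is *quasi-convex* on a convex set iff its strict sublevel sets there are convex. We write $\operatorname{cl}$, $\operatorname{conv}$ and $\operatorname{clconv}$ for the closure, the convex hull and the closed convex hull. Two standard facts will be used:

- the convex hull of a finite union of compact convex sets is compact;
- in a Banach space, the closed convex hull of a compact set is compact (Mazur).

Throughout, $X$ is a nonempty compact convex subset of $E$. Balls and open sets are taken relative to $X$. For $y\in X$, $S\subset X$ and $r>0$, we put

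$$
B(y,r):=\{z\in X:\|z-y\|<r\},\qquad B(S,r):=\{z\in X: d(z,S)<r\},
$$

where $d(z,S)$ is the distance from $z$ to $S$. The set $B(S,r)$ is convex whenever $S$ is.

For $G:X\rightrightarrows X$, we write $\operatorname{fix}(G):=\{x:x\in G(x)\}$ and $G^{-1}(V):=\{x:G(x)\cap V\ne\emptyset\}$. The sets $G^{-1}(y):=G^{-1}(\{y\})$ are the *fibers* of $G$. The mapping $G$ is *lower semicontinuous* iff $G^{-1}(V)$ is open for every open $V$. In that case, for every $x\in X$ and $\varepsilon>0$,

$$
G(x)\subset B(G(x'),\varepsilon)\quad\text{for all } x' \text{ in a neighborhood of } x. \tag{1}
$$

Indeed, $G(x)$ is covered by finitely many balls of radius $\varepsilon/2$ which meet it, and $G(x')$ meets each of these balls when $x'$ is near $x$.

We recall the theorem of Fan [15] and Browder [16], together with its usual derivation from the KKM lemma.

**Theorem 2.1** *If $T:X\rightrightarrows X$ has nonempty convex values and open fibers, then $T$ has a fixed point.*

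*Proof* Choose fibers $T^{-1}(y_1),\dots,T^{-1}(y_n)$ covering $X$. For $\lambda$ in the standard simplex, put $x_\lambda=\sum_j\lambda_jy_j$. If $T$ has no fixed point, then, by convexity of its values, every $\lambda$ belongs to one of the closed sets $M_j=\{\lambda:y_j\notin T(x_\lambda)\}$ with $\lambda_j>0$. The KKM lemma states that such closed sets have a common point $\lambda$. Then $x_\lambda$ lies in none of the chosen fibers, a contradiction. □

## 3 Fixed Points of Lower Semicontinuous Mappings: A Finite Covering Approach

The KKM lemma is known to give almost fixed points of lower semicontinuous mappings with convex values, see [17]. Without a closed graph, a limit of such points need not be a fixed point. We avoid the limit by letting the tolerance depend on the point. The following lemma reconciles finitely many tolerances, whatever their relative sizes.

**Lemma 3.1** *Let $S_1,\dots,S_m$ be subsets of $X$ and $\varepsilon_1,\dots,\varepsilon_m$ be positive numbers such that*

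$$
S_i\subset B(S_j,\varepsilon_i)\quad\text{whenever } i<j.
$$

*If a ball $B(y,r)$ meets every $S_i$, then there exists $z\in B(y,2r)$ such that $d(z,S_i)<6\varepsilon_i$ for every $i$.*

*Proof* We use induction on $m$, taking $z=y$ when $m=0$. Let $m\ge1$ and pick $y'\in S_1\cap B(y,r)$.

If $r\le2\varepsilon_1$, apply the induction hypothesis to $S_2,\dots,S_m$ and $B(y,r)$. The resulting point $z\in B(y,2r)$ also satisfies $d(z,S_1)\le\|z-y'\|<3r\le6\varepsilon_1$.

If $r>2\varepsilon_1$, apply it to $S_2,\dots,S_m$ and $B(y',\varepsilon_1)$, which meets these sets because $y'\in S_1$. The resulting point $z\in B(y',2\varepsilon_1)$ satisfies $d(z,S_1)<2\varepsilon_1$ and $\|z-y\|<2\varepsilon_1+r<2r$. □

**Theorem 3.1** *Let $X$ be a nonempty compact convex subset of a real normed space, and let $G:X\rightrightarrows X$ be lower semicontinuous with nonempty values. Then there exists $x\in X$ such that $x\in\operatorname{clconv}G(x)$.*

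*Proof* Suppose not. Then $\varepsilon(x):=\frac17\,d(x,\operatorname{conv}G(x))$ is positive for every $x\in X$. By (1), choose $0<\delta(x)\le\varepsilon(x)$ such that

$$
G(x)\subset B\big(G(x'),\varepsilon(x)\big)\quad\text{whenever } x'\in X \text{ and } \|x'-x\|\le2\delta(x). \tag{2}
$$

Cover $X$ by finitely many balls $B(x_i,\delta(x_i))$, numbered so that $\delta(x_1)\ge\dots\ge\delta(x_m)$. Let $D_i$ be the closure of the $i$th ball, and put

$$
W_i:=B\big(\operatorname{conv}G(x_i),\,6\varepsilon(x_i)\big),\qquad T(x):=\bigcap_{i\,:\,x\in D_i}W_i .
$$

The mapping $T$ has convex values. Its fibers are open, since the complement of $T^{-1}(y)$ is the union of those $D_i$ for which $y\notin W_i$.

Its values are also nonempty. Indeed, if $x\in D_i\cap D_j$ with $i<j$, then $\|x_j-x_i\|\le2\delta(x_i)$, and (2) gives $G(x_i)\subset B(G(x_j),\varepsilon(x_i))$. Thus Lemma 3.1 applies to the sets $G(x_i)$ with $x\in D_i$, the numbers $\varepsilon(x_i)$, and any ball containing $X$. It provides a point of $T(x)$.

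By Theorem 2.1, $T$ has a fixed point $x$. Take $i$ with $x\in D_i$. Then $x\in W_i$, and we reach the contradiction

$$
7\varepsilon(x_i)=d\big(x_i,\operatorname{conv}G(x_i)\big)<\delta(x_i)+6\varepsilon(x_i)\le7\varepsilon(x_i). \qquad\square
$$

*Remark 3.1* The statement of Theorem 3.1 is known. It follows from the theorems of Michael and Schauder applied to $\operatorname{clconv}G$, see also Wu [18]. We have not found the above proof in the literature, but its ingredients have precedents. Intersecting local convex majorants to obtain open fibers is an idea of Borglin and Keiding [19]. Comparing overlapping balls through the larger one is familiar from the approximate selection theorem of Cellina, see [10]. The shrinking of the radius in Lemma 3.1 is a finite counterpart of the successive approximations in [9].

## 4 Existence of Solutions of the Quasi-Equilibrium Problem

We begin with a compact domain. The hypotheses below, and the plan of contradicting a fixed point theorem by shrinking $A$, follow Cubiotti [5,6]. Here we shrink $A$ by means of finitely many balls, so that taking a closed convex hull does no harm.

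**Proposition 4.1** *Let $X$ be a nonempty compact convex subset of a real normed space, $A:X\rightrightarrows X$ be lower semicontinuous with nonempty closed convex values, and $\Phi:X\times X\to\mathbb R$. Assume that*

1. *the set $Z:=\{(x,y)\in X\times X: x\in A(x),\ \Phi(x,y)\ge0\}$ is closed;*
2. *$x\notin\operatorname{conv}\{y\in A(x):\Phi(x,y)<0\}$ for every $x\in\operatorname{fix}(A)$.*

*Then* (QEP) *has a solution.*

*Proof* Suppose that there is no solution. Then, for every $x\in X$, there exists $y\in A(x)$ with $(x,y)\notin Z$; if $x\notin A(x)$, any $y\in A(x)$ will do. Since $Z$ is closed, the sets

$$
U_B:=\big\{x\in A^{-1}(B):(\{x\}\times\operatorname{cl}B)\cap Z=\emptyset\big\}
$$

cover $X$ as $B$ runs over the open balls. Each $U_B$ is open, being the open set $A^{-1}(B)$ minus the first projection of the compact set $Z\cap(X\times\operatorname{cl}B)$. Choose a finite subcover $U_{B_1},\dots,U_{B_p}$ and define

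$$
G(x):=\bigcup_{k\,:\,x\in U_{B_k}}\big(A(x)\cap B_k\big).
$$

The mapping $G$ has nonempty values. It is lower semicontinuous because $G^{-1}(V)=\bigcup_k\big(U_{B_k}\cap A^{-1}(B_k\cap V)\big)$. By Theorem 3.1, there exists $x\in\operatorname{clconv}G(x)$. Now, the set

$$
L:=\bigcup_{k\,:\,x\in U_{B_k}}\big(A(x)\cap\operatorname{cl}B_k\big)
$$

contains $G(x)$ and is a finite union of compact convex sets. Hence $\operatorname{conv}L$ is closed, and $x\in\operatorname{conv}L\subset A(x)$. For every $y\in L$ we have $(x,y)\notin Z$, which now means that $\Phi(x,y)<0$. This contradicts condition 2. □

We can now prove [8, Theorem 4.1], with its original hypotheses.

**Theorem 4.1** *Let $C$ be a nonempty subset of a real Banach space $E$, and let $\Phi:C\times C\to\mathbb R$ and $A:C\rightrightarrows C$. Let $C_0\subset C$ be nonempty, closed and convex, and let $K\subset C_0$ be compact. Assume that*

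1. *$A_{|C_0}$ is lower semicontinuous, and its values are nonempty closed convex subsets of $K$;*
2. *the set $D:=\operatorname{fix}(A_{|C_0})$ is nonempty and closed, and $\Phi(x,x)=0$ for all $x\in D$;*
3. *$\Phi(x,\cdot)$ is quasi-convex for all $x\in D$;*
4. *the restriction of $\Phi$ to $D\times C$ is upper semicontinuous.*

*Then* (QEP) *has a solution.*

*Proof* The set $X:=\operatorname{clconv}K$ is a nonempty compact convex subset of $C_0$, and $A$ maps $X$ into $X$. Since $D\subset K$, we have $\operatorname{fix}(A_{|X})=D$. The set $Z=\{(x,y)\in D\times X:\Phi(x,y)\ge0\}$ is closed by conditions 2 and 4. For $x\in D$, the set $\{y\in A(x):\Phi(x,y)<0\}$ is convex by condition 3, and it does not contain $x$ by condition 2. Proposition 4.1 applies. □

*Remark 4.1* The proof does not use the assumption $D\neq\emptyset$. It also needs only $\Phi(x,x)\ge0$ and the convexity of $\{y\in A(x):\Phi(x,y)<0\}$ for $x\in D$. In particular, it covers the variant in [8, Remark 4.1].

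*Remark 4.2* Proposition 4.1 also gives [8, Theorem 3.6], on taking for $X$ the compact convex set $C_0$ of that theorem. Its condition 4 shows that $A$ maps $C_0$ into $C_0$ (use constant sequences) and is lower semicontinuous there. Its conditions 2 and 3, with the closedness of the values, make $Z$ closed. Finally, its standing hypotheses give $\Phi(x,x)\ge0$ and the quasi-convexity of $\Phi(x,\cdot)$ on $A(x)$ whenever $x\in A(x)$.

*Remark 4.3* The set $Z$ also shortens the selection theory approach, for a reader who grants the theorems of Michael and Schauder. Let $E$ be a Banach space, and suppose that the conclusion of Proposition 4.1 fails. Every point of the graph of $A$ lies on a continuous selection $f$, by [9]. Hence the open sets $\{x:(x,f(x))\notin Z\}$ cover $X$. Take a finite subcover, given by $f_1,\dots,f_p$, and a subordinate partition of unity $(\rho_k)$. A fixed point $x$ of $\sum_k\rho_kf_k$ lies in $A(x)$, and $\Phi(x,f_k(x))<0$ whenever $\rho_k(x)>0$. This contradicts condition 2. This variant leaves the infinite approximation process inside the cited theorem, whereas Sect. 3 removes it.

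## 5 Conclusions

The existence theorem of Alleche and Rădulescu follows, under its original hypotheses, from the KKM lemma and elementary compactness arguments. One finite covering reduces the problem to a fixed point statement, and a second one, with Lemma 3.1, reduces that statement to the Fan–Browder theorem. Completeness of the space serves only to make $\operatorname{clconv}K$ compact. The closedness of the values of the constraint mapping is used in the proof of Proposition 4.1, so we do not recover the results for nonclosed values in [5–7,13]. It would be interesting to know whether a finite argument of the same kind reaches them.
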